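\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Q}{\mathbf{Q}}
\title{Sharp Bernstein-type Inequalities under Near-Epoch Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper makes two contributions to the theory of bounded, irregularly spaced random fields that are $L^p$-near-epoch dependent (NED) on an $\alpha$-mixing input. The mixing coefficients may grow like the $\tau$-th power of the number of locations involved. First, we prove a multiscale Bernstein-type inequality on arbitrary finite subsets of $\mathbb{R}^d$. Under algebraic decay, in an explicit range of exponents, it consists of a Bernstein term free of block sizes and a remainder that improves on Yuan and Spindler (2022) by powers of the sample size. Second, we show that this remainder is optimal up to a constant factor when $\tau\ge1$, and for every $\tau\ge 0$ in the case of time series. Its exponent reveals an interaction between the two sources of dependence: a field can concentrate more slowly than either its NED rate or its mixing rate would suggest. As an application, we weaken the dependence conditions under which kernel averages attain the optimal uniform rate.
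\end{abstract}

\section{Introduction}
A random field is \emph{near-epoch dependent} (NED) if it can be approximated in $L^p$ by local functions of a mixing input field. The notion goes back to Ibragimov (1962) and was carried over to irregularly spaced data by Jenish and Prucha (2012). It covers many spatial autoregressions that are not themselves mixing. Two quantities describe such a field. One is the $L^p$ error $\delta(r)$ of the approximation at radius $r$. The other is a bound $(|U|+|W|)^\tau\psi(r)$ on the mixing coefficient between sets $U,W$ at distance $r$. The cardinality factor is standard for spatial data, since mixing uniformly over sets of all sizes is a restrictive requirement.

Xu and Lee (2018) obtained an exponential inequality for such fields under geometric decay. Yuan and Spindler (2022, Theorem 1) proved a Bernstein-type inequality for general decay that allows infill sampling and adapts to an effective dimension of the locations. Let $S_N$ be the sum of $N$ centered variables bounded by $A$, with variance parameter $\V$. For blocks whose side is of order $\rho$ and whose capacity is of order $w$ locations, their bound on $\PP(|S_N|>Nt)$ has three terms, which are at best of order
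\begin{equation}\label{YS}
\exp\Big(-\frac{cNt^2}{\V+wAt}\Big),\qquad
\Big(\frac At\Big)^{1/2}\Big(\frac Nw\Big)^{\tau\vee1}w^\tau\psi(\rho),\qquad
\Big(\frac{\delta(\rho)}t\Big)^p .
\end{equation}

Sharper results are available in narrower settings. Rio (2000, Theorem 6.2) gave a Fuk--Nagaev inequality for $\alpha$-mixing sequences. Dedecker and Prieur (2004) extended it to coupling coefficients, which register an approximation error only in $L^1$. Merlev\`ede, Peligrad and Rio (2009, 2011) treated sequences with geometric and subgeometric decay. Dedecker, Gou\"ezel and Merlev\`ede (2018) found the optimal polynomial remainder for slowly mixing Markov chains. The Nagaev-type inequalities of Liu, Xiao and Wu (2013), Wu, Jiang and Xu (2024) and Jirak (2026, Lemma A.1) require independent inputs. On lattices, Valenzuela-Dom\'inguez, Krebs and Franke (2017) considered mixing fields with $\tau=0$, and Blanchard, Carpentier and Zadorozhnyi (2023) proved moment bounds under a projective condition. To our knowledge, the correct order of the tail of an $L^p$-NED field on a mixing input has not been determined.

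Our first contribution is an upper bound. Its simplest case is a $D$-dimensional unit grid with $A=1$, $\delta(r)=r^{-\gamma_1}$ and $\psi(r)=r^{-\gamma_2}$. If $\gamma_1>D(1-1/p)$ and $\gamma_2$ satisfies condition \eqref{range} below, then for all $x>0$,
\begin{equation}\label{simple}
\PP(|S_N|>x)\le C\exp\Big(-\frac{cx^2}{N\V+x}\Big)+\frac{CN}{x^{1+\kappa}},\qquad
\kappa=\frac{p\gamma_1}{D}\min\Big\{1,\frac{\gamma_2}{p\gamma_1+D\tau}\Big\}.
\end{equation}
Our second contribution is a lower bound, which shows that $\kappa$ cannot be increased for any $\tau\geq0$ and that the whole remainder has the right order when $\tau\ge1$. For example, let $D=p=2$, $\tau=1$ and $\gamma_1=\gamma_2=4$. The remainder in \eqref{YS} is then at best $N^{3/2}x^{-5/2}$, which gives no information below $x=N^{3/5}$. The true order is $Nx^{-13/5}$, which is already small at $x=\sqrt N$.

Section 2 sets out the assumptions on locations and dependence. Section 3 presents the upper and lower bounds, Section 4 applies them to kernel averages, and Section 5 lists what remains open. All proofs are in the Appendix.

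\section{NED Random Fields at Irregular Locations}
\subsection{Geometry of the Locations}
Let $\Gamma_N\subset\mathbb{R}^d$ be a deterministic set of $N$ locations. Write $v(r)$ for the largest number of locations in a closed axis-parallel cube of side $r$. Theorem \ref{T1} requires nothing more. For explicit rates we use a growth condition.

\begin{assumption}[Effective dimension]\label{A1}
For some $D,\Lambda>0$ we have $v(r)\le\max\{1,\Lambda r^D\}$ for all $r>0$.
\end{assumption}

The intensity $\Lambda$ may depend on $N$, which allows infill sampling. The designs of Yuan and Spindler (2022) are included.

\begin{proposition}\label{P1}
Suppose the locations are more than $d_0$ apart and are covered by $M_0$ rectangles, each having $d-d_2$ edges of length at most $H_0$, where $1\le d_2\le d$. Then Assumption \ref{A1} holds with $D=d_2$ and $\Lambda=C_dM_0d_0^{-d}(H_0+d_0)^{d-d_2}$.
\end{proposition}

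Assumption \ref{A1} is more flexible than a covering by rectangles. Equally spaced points on a parabola have $D=1$, although no finite family of strips covers the curve, and $D$ need not be an integer. We impose no condition on the volume or the side lengths of the sampling region.

\subsection{NED and Mixing Conditions}
Let $\epsilon=\{\epsilon_s:s\in\Gamma_N\}$ be the input field. Let $\mathcal F_s(r)$ be generated by the $\epsilon_{s'}$ with $\|s'-s\|\le r$, and let $\alpha(U,W)$ be the strong mixing coefficient between $\sigma(\epsilon_s:s\in U)$ and $\sigma(\epsilon_s:s\in W)$. For a real field $Z$ put $S_B=\sum_{s\in B}Z_s$ and $S_N=S_{\Gamma_N}$.

\begin{assumption}[Dependence]\label{A2}
Let $1\le p<\infty$, $\tau\ge0$ and $A,\V>0$, and let $\delta,\psi$ be positive non-increasing functions on $(0,\infty)$. For all $s\in\Gamma_N$, $r>0$, $B\subset\Gamma_N$ and disjoint nonempty $U,W\subset\Gamma_N$:
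\begin{enumerate}
\item[(i)] $EZ_s=0$, $|Z_s|\le A$ and $\mathrm{Var}(S_B)\le\V|B|$;
\item[(ii)] $\|Z_s-E[Z_s|\mathcal F_s(r)]\|_p\le\delta(r)$;
\item[(iii)] $\alpha(U,W)\le(|U|+|W|)^\tau\psi(\mathrm{dist}(U,W))$.
\end{enumerate}
\end{assumption}

One may take $\V=\max_s\sum_{s'}|\mathrm{Cov}(Z_s,Z_{s'})|$. This is the quantity that Yuan and Spindler (2022, Proposition 6) estimate to obtain their variance parameter. In their notation, $\delta=A(N)\psi_Z$ and $\psi=\psi_\epsilon$.

We speak of \emph{algebraic decay} if $\delta(r)=a_1r^{-\gamma_1}$ and $\psi(r)=a_2r^{-\gamma_2}$ with $a_i,\gamma_i>0$. The factors $a_i$ may depend on $N$. We write
\[
b_1=\frac{\gamma_1}D,\qquad b_2=\frac{\gamma_2}D,\qquad \vartheta=\frac{\tau}{pb_1+\tau},
\]
and our explicit bounds hold in the range
\begin{equation}\label{range}
b_2>(2\tau-1)_++\frac{\tau(1-1/p)}{b_1}.
\end{equation}
This is no restriction when $\tau=0$. When $\tau\le1$, it holds as soon as $b_1\ge1$ and $b_2\ge2$.

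\section{Bernstein-type Inequalities and Their Optimality}
Under algebraic decay, a single region of strongly dependent observations can produce a large deviation. A polynomial remainder, as in the Fuk--Nagaev inequality, is therefore unavoidable. This section determines its size.

\subsection{The Approach and the Upper Bounds}
The bound \eqref{YS} comes from blocks of one size and a single application of Minkowski's inequality to the whole NED error. We instead halve the sampling region repeatedly and leave a gap at each cut. Such Cantor-like sets are due to Merlev\`ede et al.\ (2009), and ours is a version of the multiscale frame of Blanchard et al.\ (2023). The locations in the gaps are recovered by averaging over random shifts, in the spirit of Janson (2004).

Two further devices give the sharp order. First, we decouple the two halves of a block by observing only a random subsample of their locations, so that the cardinality factor is paid for the subsample alone. The identity behind this is the Poisson estimator from Monte Carlo simulation (Beskos et al., 2006). Second, we use test functions that vanish near the origin. The NED error then enters only through its $p$-th moment and leaves $\V$ unchanged.

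In the next theorem, $r_k$ is the side of a block at level $k$, $\rho_k$ is the gap and $\ell_k$ is the radius of the NED approximation.

\begin{theorem}\label{T1}
Let Assumption \ref{A2} hold and fix $\mu>0$ with $\mu\ge2\tau-1$. Let $r_k=2^kr_0>0$ and $w_k\ge v(r_k)$ for $k\ge0$. Let $0<\ell_k\le\rho_k/2$ for $k\ge1$, with $\sum_{k\ge1}\rho_k/r_k\le1/(8d)$. Choose $k_*\ge1$ with $r_{k_*-1}>\mathrm{diam}\,\Gamma_N$. For $t>0$ and $I\subset\{1,\dots,k_*\}$ put
\[
\R(I)=\frac At\sum_{k\in I}\Big(1+\frac{Aw_k}{Nt}\Big)^{\mu}v(2\ell_k)^\tau\psi(\rho_k)
+\Big(\frac1t\sum_{k\in I}\Big(\frac{w_k}N\Big)^{1-1/p}\delta(\ell_k)\Big)^p .
\]
There are $c,C>0$, depending only on $d,p,\tau,\mu$, such that for every $0\le j\le k_*$ with $A(w_1+\dots+w_j)\le cNt$,
\[
\PP(|S_N|>Nt)\le C\exp\Big(-\frac{cNt^2}{\V+w_0At}\Big)+C\,\R(\{j+1,\dots,k_*\})+C\,\R(\{1,\dots,j\})^2 .
\]
\end{theorem}

The first $j$ levels enter through a square because one block of that size cannot produce the deviation alone. The case $j=0$ already gives an inequality that can be compared with \eqref{YS} term by term. It covers both algebraic and geometric decay.

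\begin{corollary}\label{C1}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $\gamma_1,\gamma_2$ satisfy $b_1>1-1/p$ and \eqref{range}. Suppose that $w=\Lambda\rho^D\ge1$ and that $r^{\gamma_1}\delta(r)$ and $r^{\gamma_2}\psi(r)$ are non-increasing on $[\rho,\infty)$. Then, for all $t>0$,
\[
\PP(|S_N|>Nt)\le C\exp\Big(-\frac{cNt^2}{\V+wAt}\Big)+C\frac At\,w^\tau\psi(\rho)+C\Big(\frac wN\Big)^{p-1}\Big(\frac{\delta(\rho)}t\Big)^p,
\]
where $c,C$ depend only on $d,D,p,\tau,\gamma_1,\gamma_2$.
\end{corollary}

The exponential term is informative only for $w\lesssim Nt/A$. In that range the mixing remainder in \eqref{YS} is divided by at least $(N/w)^{(\tau\vee1)-1/2}$ and the NED remainder by $(N/w)^{p-1}$, up to constants.

Under algebraic decay we can do better, by taking $\ell_k$ much smaller than the gap and by using the squared term. Let $R(x)=(x/\Lambda)^{1/D}$ be the length scale that corresponds to $x$ locations. A deviation of size $Nt$ involves at least $n=Nt/A$ observations. Put $\delta_*=\delta(R(n))/A$, $\psi_*=\psi(R(n))$ and
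\[
\Q_1=\frac At\,\delta_*^p+\Big(\frac{\delta(R(N))}t\Big)^p,\qquad
\Q_2=\frac At\Big(\psi_*+\delta_*^{p\vartheta}(n^\tau\psi_*)^{1-\vartheta}\Big).
\]

\begin{theorem}\label{T2}
Let Assumptions \ref{A1} and \ref{A2} hold with algebraic decay. Assume \eqref{range} and $b_1\ne1-1/p$. Then, for all $t>0$,
\[
\PP(|S_N|>Nt)\le C\exp\Big(-\frac{cNt^2}{\V+At}\Big)+C(\Q_1+\Q_2),
\]
where $c,C$ depend only on $d,D,p,\tau,\gamma_1,\gamma_2$.
\end{theorem}

Up to constants, the first term is Bernstein's bound for independent variables. The constants do not depend on $a_1,a_2,\Lambda,A$ or $\V$, so the theorem applies to triangular arrays and infill designs. If $b_1>1-1/p$ and $t\le A$, the second term of $\Q_1$ is at most the first, and \eqref{simple} follows.

\subsection{Lower Bounds}
A lower bound requires locations that actually have dimension $D$.

\begin{assumption}\label{A3}
The locations can be ordered as $s_1,\dots,s_N$ so that $\|s_i-s_j\|\le L_0R(|i-j|)$ for all $i,j$. Moreover, $\psi(\bar d)\ge1/4$ for $\bar d=\max_i\|s_{i+1}-s_i\|$.
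\end{assumption}

The first part holds for the grid $d_0\{1,\dots,2^k\}^D$ in Hilbert order, with $\Lambda=(2/d_0)^D$ and $L_0$ depending only on $D$. The second says that the mixing bound leaves neighbors unrestricted. On this grid it holds for $\psi(r)=r^{-\gamma_2}$ and any $d_0\le1$.

\begin{theorem}\label{T3}
Let Assumption \ref{A3} hold, and fix $p,\tau,A,\V$ and algebraic $\delta,\psi$. For every $t$ with $A/N\le t\le A/3$, there are fields $(Z,\epsilon)$ on $\Gamma_N$ that satisfy Assumption \ref{A2} and
\[
\PP(|S_N|>Nt)\ge c\min\Big\{1,\ \frac{\V}{Nt^2},\ \Q_1+\Big(\frac tA\Big)^{(1-\tau)_+}\Q_2\Big\},
\]
where $c$ depends only on $L_0,D,p,\gamma_1,\gamma_2$.
\end{theorem}

The first two entries of the minimum are upper bounds for the probability, the second by Chebyshev's inequality. Hence for $\tau\ge1$ the remainder of Theorem \ref{T2} is optimal, uniformly in $N,t,a_1,a_2,\Lambda$, whenever it improves on these elementary bounds. For $\tau<1$ the same holds when $t/A$ stays bounded away from zero.

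Our upper bounds use Assumption \ref{A2}(iii) only for sets on opposite sides of a coordinate hyperplane. For $\Gamma_N=\{1,\dots,N\}$ this is mixing between past and future. Under that condition, Theorem \ref{T3} holds without the factor $(t/A)^{(1-\tau)_+}$, so Theorem \ref{T2} is optimal for all $\tau\ge0$.

The extremal field explains the mixed term in $\Q_2$. It stores a rare signal as the sum, modulo $3$, of the inputs in a cell of $m$ locations. Reading the signal takes $m$ inputs, which relaxes the mixing constraint by a factor $m^\tau$. It also takes a radius of order $R(m)$, which tightens the NED constraint. The worst case balances the two effects.

\section{Application to Kernel Averages}
Let $(X_s,Y_s)\in\mathbb{R}^m\times[-1,1]$ and the input field satisfy Assumption \ref{A2}(ii) and (iii) with algebraic decay. Let Assumption \ref{A1} hold, with $a_1,a_2,\Lambda$ fixed. Suppose that the $X_s$ and the pairs $(X_s,X_{s'})$, $s\ne s'$, have uniformly bounded densities. For a Lipschitz kernel $K$ with compact support, a smoothness index $\beta>0$ and $h=(\log N/N)^{1/(2\beta+m)}$, consider
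\[
\hat\Psi(u)=\frac1{Nh^m}\sum_{s\in\Gamma_N}K\Big(\frac{X_s-u}h\Big)Y_s .
\]
Local polynomial estimators are built from averages of this form.

\begin{theorem}\label{T4}
Let $\theta\ge0$ and $\Xi=m+\beta+m(1+\beta)+\theta m(2\beta+m)$. Assume \eqref{range} and
\[
b_1\ge2+\frac1m,\qquad b_2\ge2+\tau,\qquad p(\beta b_1-1)>\Xi,\qquad \beta(1-\vartheta)b_2-p\vartheta>\Xi .
\]
Then $\sup_{\|u\|\le N^\theta}|\hat\Psi(u)-E\hat\Psi(u)|=O_{\PP}\big((\log N/N)^{\beta/(2\beta+m)}\big)$.
\end{theorem}

The corresponding result of Yuan and Spindler (2022, Lemma 3) allows unbounded responses, but takes $\tau=0$ and $\gamma_1=\gamma_2=\gamma$. Even with moments of all orders, its condition R2 requires $\gamma/D>(2\Xi-m-\beta)/\beta$, which is strictly stronger than our conditions for $\tau=0$. For $m=1$, $\beta=p=2$ and $\theta=0$, the threshold falls from $9/2$ to $3$.

\section{Discussion and Conclusion}
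We have determined the order of the polynomial remainder in Bernstein's inequality for bounded, algebraically NED fields. The factor $N^\tau$ can be removed. What remains of the cardinality factor is a reduction of the mixing exponent from $b_2$ to $(1-\vartheta)b_2$, and this loss is unavoidable.

Three questions are left open. For $\tau<1$ and mixing between arbitrary sets, our two bounds differ by a factor $(A/t)^{1-\tau}$ in front of $\Q_2$. Outside the range \eqref{range}, and at $b_1=1-1/p$, Theorem \ref{T1} still applies, but we have not identified the exact order. Finally, for geometric decay we improve the remainders in \eqref{YS} but make no claim of optimality.

\appendix
\section{Proof for Section 2}
\textbf{Proof of Proposition \ref{P1}.} A cube of side $r$ has diameter $\sqrt d\,r$, so it holds at most one location if $\sqrt d\,r\le d_0$. Otherwise, consider the locations of the cube that lie in a given rectangle. The balls of radius $d_0/2$ around them are disjoint. They lie in a box with $d_2$ edges of length $2\sqrt d\,r$ and $d-d_2$ edges of length $H_0+d_0$. Comparing volumes and summing over the rectangles gives the claim. \hfill$\square$

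\section{Proofs for Section 3}
Until the end of the proof of Theorem \ref{T1}, constants depend only on $d,p,\tau,\mu$. Let $M=\lceil\mu\rceil+2$. For $\phi\in C^2(\mathbb{R})$ with integrable $\phi''$, put
\[
[\phi]=\sup_\theta\,(1+|\theta|)^M|\widehat{\phi''}(\theta)|,\qquad\text{where }\widehat{\phi''}(\theta)=\int e^{-i\theta x}\phi''(x)\,dx .
\]
We use the covariance inequality $|E[XY]-EX\,EY|\le4\alpha\|X\|_\infty\|Y\|_\infty$ of Ibragimov (1962), where $\alpha$ is the mixing coefficient between $X$ and $Y$. For complex variables it holds with $16$ in place of $4$.

\begin{lemma}[Decoupling by subsampling]\label{L1}
Let $U,W\subset\Gamma_N$ satisfy $\mathrm{dist}(U,W)\ge\rho+2\ell$. For $s\in U\cup W$, let $Y_s$ be $\mathcal F_s(\ell)$-measurable with $|Y_s|\le a$. Write $Y_U=\sum_{s\in U}Y_s$ and $y=a(|U|+|W|)$, and let $Y_W'$ be a copy of $Y_W$ independent of $Y_U$. Then
\[
|E\phi(Y_U+Y_W)-E\phi(Y_U+Y_W')|\le C[\phi]\,y(1+y)^\mu\,v(2\ell)^\tau\psi(\rho).
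\]
\end{lemma}

\noindent\textbf{Proof.} We may assume that both sets are nonempty. Fix $\theta\ne0$ and put $z=|\theta|y$, $\nu=\max\{z,z^2\}$ and $\nu_0=\nu/(|U|+|W|)$. Let the $\eta_s$ be independent Poisson variables with mean $\nu_0$, independent of the field. Since $E(1+u)^{\eta_s}=e^{\nu_0u}$ for complex $u$,
\[
e^{i\theta Y_U}=E_\eta\Pi_U,\qquad \Pi_U=\prod_{s\in U}(1+i\theta Y_s/\nu_0)^{\eta_s},
\]
and likewise for $W$. Each factor $1+i\theta Y_s/\nu_0$ has modulus at most $b=(1+z^2/\nu^2)^{1/2}$. Note that $b\le\sqrt2$ and $\nu(b-1)\le z^2/(2\nu)\le1/2$.

Let $J=\sum_s\eta_s$. Given $\eta$, the variables $\Pi_U$ and $\Pi_W$ depend on two sets of inputs at distance at least $\rho$, with at most $Jv(2\ell)$ elements in total. One of the two variables is constant if $J\le1$. Applying the covariance inequality for fixed $\eta$ and then averaging, we get
\[
|Ee^{i\theta(Y_U+Y_W)}-Ee^{i\theta Y_U}Ee^{i\theta Y_W}|\le16\,v(2\ell)^\tau\psi(\rho)\,E[J^\tau b^J1_{J\ge2}].
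\]
The last expectation equals $e^{\nu(b-1)}E[\tilde J^\tau1_{\tilde J\ge2}]$, where $\tilde J$ is Poisson with mean $\nu b$. It is at most $Cz^2$ for $z\le1$, and at most $Cz^{2\tau}\le Cz^{1+\mu}$ for $z\ge1$. By Fourier inversion,
\[
\phi(x)=\phi(0)+\phi'(0)x+\frac1{2\pi}\int\frac{1+i\theta x-e^{i\theta x}}{\theta^2}\,\widehat{\phi''}(\theta)\,d\theta .
\]
The affine terms cancel in the difference of expectations. That difference is therefore at most $C[\phi]v(2\ell)^\tau\psi(\rho)$ times
\[
\int_{|\theta|\le1/y}y^2\,d\theta+y^{1+\mu}\int|\theta|^{\mu-1}(1+|\theta|)^{-M}d\theta\le C(y+y^{1+\mu}).\qquad\square
\]

\medskip
We next define the test functions. Fix an even, convex $C^\infty$ function $\chi$ with $\chi=0$ on $[-1,1]$ and $\chi'=1$ on $[3/2,\infty)$. Then $(|x|-3/2)_+\le\chi(x)\le(|x|-1)_+$. Fix also an even $C^\infty$ function $\zeta$ with $1_{[-1/2,1/2]}\le\zeta\le1_{[-1,1]}$, and define $P$ by $P''=\zeta\cosh$ and $P(0)=P'(0)=0$. Let $\xi$ have density $e^{-|x|}/2$. For $\lambda\ge1$ put
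\[
f(x)=E\chi(x+\xi/\lambda),\qquad f_0=f(0),\qquad H=f/f_0-1,\qquad G(x)=H(x)-P(\lambda x).
\]
The bounds on $\chi$ give
\begin{equation}\label{f0}
e^{-3\lambda/2}/\lambda\le f_0\le e^{-\lambda}/\lambda .
\end{equation}

\begin{lemma}[Test functions]\label{L2}
The following hold with constants independent of $\lambda\geq1$.
\begin{enumerate}
\item[(a)] $G$ is even and convex, and vanishes for $|x|\le1/(2\lambda)$. Moreover, $H\le G+\lambda^2x^2$ and $(|x|-2)_+\le6f_0G(x)$.
\item[(b)] $G(x)\le Cf_0^{-1}|x|^p$ and $[G]\le Cf_0^{-1}$. For $|x|\le1/4$ we have $G(x)\le Cf_0^{-1/2}|x|^p$. On $[-1/8,1/8]$, $G$ agrees with a function $G_0$ such that $[G_0]\le Cf_0^{-1/2}$.
\item[(c)] There is $C_0\ge2$ such that, for independent, bounded and centered $X,Y$,
\[EG(X+Y)\le EG(X)+EG(Y)+C_0\,EH(X)\,EH(Y).\]
\item[(d)] For bounded and centered $X$, $Ee^{\lambda(X\wedge2)/2}\le1+2EH(X)$.
\end{enumerate}
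\end{lemma}

\noindent\textbf{Proof.} The function $f$ is the convolution of $\chi$ with $\frac\lambda2e^{-\lambda|x|}$. Hence $f(x+y)\le f(x)e^{\lambda|y|}$, $f''=\lambda^2(f-\chi)$ and $f''''=\lambda^2(f''-\chi'')$. It follows that $H(x)=\cosh\lambda x-1$ on $[-1,1]$ and that
\[
|H'|\le\min\{\lambda(1+H),1/f_0\},\qquad 0\le H''\le\lambda^2(1+H),\qquad H''''\le\lambda^4(1+H).
\]
We also have $1+H(x)\le CH(x)$ for $|x|\ge1/(2\lambda)$, and by convexity
\begin{equation}\label{Hlow}
H(x)\ge|x|(\cosh\lambda-1)\ge\lambda|x|/2\qquad\text{for }|x|\ge1 .
\end{equation}

(a) We have $G''(x)=H''(x)(1-\zeta(\lambda x))$ and $P(x)\le x^2$. This gives all claims but the last, and also $|G'|\le|H'|$ and $G\le H$. Since $\chi''$ has mass one on $[1,3/2]$,
\[
f_0G'(2)\ge\int_1^2f''\ge\PP(0\le\xi/\lambda\le1/2)\ge1/6,
\]
and the last claim follows by convexity.

(b) For $|x|\le1/4$ we have $G(x)\le e^{\lambda/4}(2\lambda|x|)^p$. For $|x|>1/4$ we have $G(x)\le|x|/f_0\le4^{p-1}|x|^p/f_0$. Next,
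\[
\widehat{G''}(\theta)=\frac{\widehat{\chi''}(\theta)}{f_0(1+\theta^2/\lambda^2)}-\lambda\widehat{P''}(\theta/\lambda),
\]
so $[G]\le C(f_0^{-1}+\lambda^{M+1})$. Define $G_0$ by $G_0''(x)=G''(x)\zeta(4x)$ and $G_0(0)=G_0'(0)=0$. Then $G_0''$ is supported in $[-1/4,1/4]$, and it and its first $M$ derivatives are bounded by $C\lambda^{M+2}e^{\lambda/4}$. All claims now follow from \eqref{f0}.

(c) Put $T(a,b)=G(a+b)-G(a)-G(b)-bG'(a)-aG'(b)$. It suffices to prove $T(a,b)\le CH(a)H(b)$, and by symmetry we may take $|b|\le|a|$.

If $|a|\le1$, Taylor's formula in each variable gives
\[
T(a,b)=\int_0^a\!\!\int_0^b(a-x)(b-y)\,G''''(x+y)\,dy\,dx .
\]
Here $G''''(x+y)\le C\lambda^4(1+H(x+y))\le4C\lambda^4\cosh\lambda x\,\cosh\lambda y$. Integrating gives the bound.

If $|b|\le1<|a|$, then $G''(a+y)\le2\lambda^2(1+H(a))\cosh\lambda y$, so
\[
G(a+b)-G(a)-bG'(a)\le2(1+H(a))H(b)\le CH(a)H(b).
\]
Since $G'$ vanishes for $|b|\le1/(2\lambda)$, we have $|G'(b)|\le C\lambda H(b)$. Thus $|aG'(b)|\le CH(a)H(b)$ by \eqref{Hlow}.

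If $|b|>1$, then \eqref{f0} and \eqref{Hlow} give $T(a,b)\le4|a|/f_0\le C|a|(\cosh\lambda-1)^2\le CH(a)H(b)$.

(d) We check that $e^{\lambda(x\wedge2)/2}\le1+\lambda x/2+2H(x)$. For $|x|\le2$ this follows from $e^u-1-u\le2(\cosh u-1)$ and $H(x/2)\le H(x)$. For $x>2$ it follows by monotonicity, and for $x<-2$ from \eqref{Hlow}. \hfill$\square$

\bigskip\noindent\textbf{Proof of Theorem \ref{T1}.}

\textbf{Step 1} (Reduction). Call the levels in $I_f=\{1,\dots,j\}$ \emph{fine} and those in $I_c=\{j+1,\dots,k_*\}$ \emph{coarse}. With $u_k=w_k^{1-1/p}\delta(\ell_k)$, let
\[
\R_0(I)=NA\sum_{k\in I}(1+Aw_k)^\mu v(2\ell_k)^\tau\psi(\rho_k)+N\Big(\sum_{k\in I}u_k\Big)^p,\qquad
\lambda_0=\min\Big\{\frac1{N\V},\frac1{4Aw_0}\Big\}.
\]
Assume that $128dA\sum_{k\in I_f}w_k\le1$. We will find a constant $C_2$ such that $\PP(S_N>C_2)\le Cf_0$ whenever
\begin{equation}\label{cond}
1\le\lambda\le\lambda_0,\qquad \R_0(I_c)\le f_0,\qquad \R_0(I_f)^2\le f_0 .
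\end{equation}
This implies $\PP(S_N>C_2)\le Cq$ for $q=\max\{e^{-\lambda_0},\R_0(I_c),\R_0(I_f)^2\}$. Indeed, the bound is trivial if $q$ exceeds the value of $f_0$ at $\lambda=1$. Otherwise continuity gives $\lambda\ge1$ with $f_0=q$, and \eqref{f0} shows that $\lambda\le\lambda_0$. Applying this bound to the fields $\pm C_2Z/(Nt)$ proves the theorem. From now on we assume \eqref{cond}.

\textbf{Step 2} (Construction of blocks). Let $o$ be uniform on $[0,r_{k_*-1})^d$ and independent of the field. Let $\Gamma^*$ consist of the locations $s$ such that, for each $1\le k\le k_*$, every coordinate of $s-o$ is at distance at least $\rho_k$ from $r_{k-1}\mathbb{Z}$. By periodicity, $\pi_0=\PP(s\in\Gamma^*)$ does not depend on $s$, and
\[
\pi_0\ge1-\sum_k2d\rho_k/r_{k-1}\ge1/2 .
\]
Fix $o$ until Step 6. The set $\Gamma_N$ lies in a cube of side $r_{k_*}$ made of $2^d$ cells of the grid $o+r_{k_*-1}\mathbb{Z}^d$. Halve this cube along each coordinate in turn, and continue until the side is $r_0$. The intersections of the resulting boxes with $\Gamma^*$ are the nodes of a binary tree. Nodes may be empty.

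A node has \emph{level} $k$ if it is split in the passage from side $r_k$ to side $r_{k-1}$. Such a node has at most $w_k$ elements, and its children are at distance at least $2\rho_k\ge\rho_k+2\ell_k$. Leaves have at most $w_0$ elements. In the subtree rooted at $B$, the nodes of any given level have total cardinality at most $d|B|$.

If $k$ belongs to $I\in\{I_f,I_c\}$, put
\[
\omega_k=\frac{u_k}{8d\sum_{l\in I}u_l}+32Aw_k1_{k\le j},\qquad
e_k=A(1+Aw_k)^\mu v(2\ell_k)^\tau\psi(\rho_k)+\omega_k^{1-p}u_k^p .
\]
Then $\sum_k\omega_k\le1/(2d)$ and $N\sum_{k\in I}e_k\le C\R_0(I)$. Give the root the multiplier $1$. If a node $B$ of level $k$ has multiplier $c_B$, give its children the multiplier $c_B+2\omega_k$. All multipliers lie in $[1,2]$.

\textbf{Step 3} (One split). Let $B$ have level $k$ and children $U,W$. Write $\omega=\omega_k$, $c=c_B$, $c'=c+\omega$ and $c''=c+2\omega$. Let $Y_s=E[Z_s|\mathcal F_s(\ell_k)]$, and let $(S_W',Y_W')$ be a copy of $(S_W,Y_W)$ independent of the field. We have the convex combinations
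\begin{equation}\label{convex}
cS_B=\frac c{c'}\,c'Y_B+\frac\omega{c'}X_1,\qquad
c'(Y_U+Y_W')=\frac{c'}{c''}\,c''(S_U+S_W')+\frac\omega{c''}X_2,
\end{equation}
where $X_1=cc'(S_B-Y_B)/\omega$ and $X_2=c'c''(Y_U+Y_W'-S_U-S_W')/\omega$. By Minkowski's inequality and $|B|\le w_k$,
\begin{equation}\label{X}
E|X_i|^p\le4^p|B|(u_k/\omega)^p,\qquad |X_i|\le8Aw_k/\omega\qquad(i=1,2).
\end{equation}
Lemma \ref{L1}, applied to the variables $c'Y_s$ with $a=2A$, gives
\begin{equation}\label{dec}
|E\phi(c'Y_B)-E\phi(c'(Y_U+Y_W'))|\le C[\phi]\,|B|e_k .
\end{equation}
If $k$ is fine, then $|X_i|\le1/4$ and both arguments of $\phi$ in \eqref{dec} lie in $[-1/8,1/8]$.

\textbf{Step 4} (A multiplicative recursion). Put
\[
\Phi_B=EG(c_BS_B),\qquad \nu_B=4C_0\lambda^2\V|B|,\qquad M_B=1+C_0\Phi_B+\nu_B .
\]
By Lemma \ref{L2}(a), $C_0EH(c_BS_B)\le M_B-1$. Let $F_k=f_0^{-1}$ for coarse $k$ and $F_k=f_0^{-1/2}$ for fine $k$. The convexity of $G$, relations \eqref{convex}--\eqref{dec} and Lemma \ref{L2}(b) yield
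\[
\Phi_B\le EG(c''(S_U+S_W'))+CF_k|B|e_k .
\]
Now apply Lemma \ref{L2}(c). Since $\nu_B=\nu_U+\nu_W$,
\[
M_B\le M_UM_W+CF_k|B|e_k\le M_UM_W\exp(CF_k|B|e_k).
\]
At a leaf, $|c_BS_B|\le2Aw_0\le1/(2\lambda)$, so $\Phi_B=0$ and $M_B\le e^{\nu_B}$. By \eqref{cond}, $N\sum_kF_ke_k\le C$ and $\lambda N\V\le1$. Hence every node satisfies
\begin{equation}\label{MB}
\log M_B\le m_B:=\nu_B+C|B|/N\le C\lambda|B|/N .
\end{equation}

Call $B$ \emph{terminal} if it is a leaf, has a fine level, or satisfies $|B|\le N/\lambda^2$. We claim that
\begin{equation}\label{jump}
E(c_BS_B-2)_+\le Cf_0|B|/N\qquad\text{for terminal }B .
\end{equation}
In the first two cases $|c_BS_B|\le1$. In the third, $m_B\le C$ and $m_B^2\le C|B|/N$. Therefore $C_0\Phi_B\le e^{m_B}-1-\nu_B\le C|B|/N$, and \eqref{jump} follows from Lemma \ref{L2}(a).

\textbf{Step 5} (An additive recursion). Using \eqref{MB} at the root would multiply the remainder by $e^{C\lambda^2N\V}$. We avoid this by treating the non-terminal nodes differently. Let $\chi_+=\chi1_{(0,\infty)}$ and $g(x)=E\chi_+(x+2\xi/\lambda)$. This function is convex, and
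\[
0\le g'\le1,\qquad g''\le\tfrac\lambda2g',\qquad g(x)\ge(x-\tfrac32)_+,\qquad g(-2)\le e^{-3\lambda/2}/\lambda\le f_0 .
\]
Also $[g(y+\cdot)]\le[\chi_+]\le C$ for all $y$. Say that $X$ has \emph{type} $(\theta,J)$ if
\[
Eg(y+X)\le g(y+\theta)+J\qquad\text{for all }y\in\mathbb{R}.
\]
We need three facts.
\begin{enumerate}
\item[(T1)] Types add under independent sums, as is seen by conditioning.
\item[(T2)] If $X,X'$ have types $(\theta,J)$ and $(\theta,J')$ with $J\ge0$, and $0\le u\le1$, then $(1-u)X+uX'$ has type $(\theta,J+uJ')$, by convexity.
\item[(T3)] For any $h$, a bounded $X$ has type $\big(\frac2\lambda\log Ee^{\lambda(X\wedge h)/2},\,E(X-h)_+\big)$.
\end{enumerate}
For (T3), note that $g(y+X)\le g(y+X\wedge h)+(X-h)_+$. The map $z\mapsto g(y+\frac2\lambda\log z)$ is concave because $g''\le\frac\lambda2g'$, so Jensen's inequality applies. This is the comparison argument of Pratt (1964).

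For terminal $B$, fact (T3) with $h=2$, Lemma \ref{L2}(d), \eqref{MB} and \eqref{jump} show that $c_BS_B$ has type $(C|B|/N,\,Cf_0|B|/N)$.

Let $B$ be non-terminal. Its level $k$ is coarse, and $\eta=|B|/N>\lambda^{-2}$. By \eqref{X}, the definition of $\omega_k$ and \eqref{cond}, we have $E|X_i|^p\le Cf_0\eta$. Markov's inequality and \eqref{f0} give
\[
Ee^{\lambda(X_i\wedge1)/2}\le e^{\lambda\eta/2}+e^{\lambda/2}\eta^{-p}E|X_i|^p
\le e^{\lambda\eta/2}+C\lambda^{2p}e^{\lambda/2}f_0\eta\le e^{\lambda\eta/2}(1+C\eta).
\]
By (T3) with $h=1$, $X_i$ has type $(C|B|/N,\,E|X_i|^p)$.

Let $C_1$ be the larger of the constants in the first coordinates of these two types. Suppose that $c''S_U$ and $c''S_W$ have types $(C_1|U|/N,J_U)$ and $(C_1|W|/N,J_W)$. Apply in turn (T1), (T2) with the second identity in \eqref{convex}, inequality \eqref{dec} with $\phi=g(y+\cdot)$, and (T2) with the first identity in \eqref{convex}. Since $\omega E|X_i|^p\le C|B|e_k$, we find that $c_BS_B$ has type
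\[
\big(C_1|B|/N,\ J_U+J_W+C|B|e_k\big).
\]
The terminal nodes without terminal ancestors partition $\Gamma^*$, and $N\sum_{k\in I_c}e_k\le Cf_0$. Induction from these nodes up to the root shows that $S_{\Gamma^*}$ has type $(C_1,Cf_0)$.

\textbf{Step 6} (Averaging over the shift). Taking $y=-C_1-2$, we obtain for every $o$
\[
E(S_{\Gamma^*}-C_1-\tfrac72)_+\le g(-2)+Cf_0\le Cf_0 .
\]
The average of $S_{\Gamma^*}$ over $o$ is $\pi_0S_N$. By Jensen's inequality, $E(\pi_0S_N-C_1-\frac72)_+\le Cf_0$. Since $\pi_0\ge1/2$, Markov's inequality gives $\PP(S_N>C_2)\le Cf_0$ with $C_2=2C_1+9$. \hfill$\square$

\bigskip
In the next two proofs, \eqref{range} allows us to fix $\mu,\eta>0$ such that
\begin{equation}\label{mueta}
\mu\ge2\tau-1,\qquad \eta b_1>1-1/p,\qquad b_2>\mu+\eta\tau .
\end{equation}

\noindent\textbf{Proof of Corollary \ref{C1}.} If $w>Nt/A$, the exponential term is bounded below and there is nothing to prove. Otherwise apply Theorem \ref{T1} with
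\[
j=0,\qquad r_0=48d\rho,\qquad w_k=\Lambda r_k^D,\qquad \rho_k=3\cdot2^k\rho/k^2,\qquad \ell_k=\min\{\rho_k/2,2^{\eta k}\rho\}\ge\rho .
\]
The $k$-th terms of the two sums in $\R$ are at most
\[
Cw^\tau\psi(\rho)\,k^{2\gamma_2}2^{-kD(b_2-\mu-\eta\tau)}\quad\text{and}\quad
C(w/N)^{1-1/p}\delta(\rho)\,k^{2\gamma_1}2^{-kD((\eta\wedge1)b_1-1+1/p)} .
\]
Both series converge. \hfill$\square$

\bigskip\noindent\textbf{Proof of Theorem \ref{T2}.}

\textbf{Step 1} (Choice of scales). By rescaling the field and the locations, assume $A=\Lambda=1$. Put $q=\Q_1+\Q_2$. The claim is trivial unless $1\le n\le N$ and $q\le1/e$. Let $\sigma>0$ solve $\delta(\sigma)^p=\sigma^{D\tau}\psi_*$, and call the common value $E_*$. Then
\[
E_*=(\sigma^D/n)^{-pb_1}\delta_*^p=(\sigma^D/n)^\tau n^\tau\psi_* .
\]
Taking the geometric mean of these two expressions with weights $\vartheta$ and $1-\vartheta$ gives
\begin{equation}\label{E}
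E_*=\delta_*^{p\vartheta}(n^\tau\psi_*)^{1-\vartheta}.
\end{equation}
Let $L=\min\{n,C_3\log(1/q)\}$, where $C_3\ge1$ is chosen below. Let $m\ge0$ be the integer with $2^{mD}\le L<2^{(m+1)D}$. Write $i=k-m$ and $i_1=\lceil D^{-1}\log_2(N/n)\rceil$, and take
\begin{gather*}
r_k=2^iR(n),\qquad w_k=\min\{N,2^{iD}n\},\\
\rho_k=\frac{r_k}{64d}\Big(\frac1{1+i^2}+\frac1{1+(i-i_1)^2}\Big),\qquad \ell_k=\min\{\rho_k/2,2^{\eta i}\sigma\}.
\end{gather*}
These choices are admissible in Theorem \ref{T1}, since $2^{iD}n\ge n/L\ge1$ and $\sum_{i\in\mathbb{Z}}(1+i^2)^{-1}<4$. So is $j=(m-m_0)_+$ for a sufficiently large constant integer $m_0$, with any sufficiently large $k_*$.

\textbf{Step 2} (The remainders). We have $v(2\ell_k)^\tau\psi_*\le C(\psi_*+2^{iD\eta\tau}E_*)$. Thus the $k$-th term of the first sum in $\R$ is at most
\[
C(1+2^{iD})^{\mu+\eta\tau}\,2^{-iDb_2}(1+i^2)^{\gamma_2}(\psi_*+E_*).
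\]
The second part of $\R(I)$ equals $t^{-1}\big(\sum_{k\in I}(w_k/n)^{1-1/p}\delta(\ell_k)\big)^p$. Since $\delta(\ell_k)\le\delta(2^{\eta i}\sigma)+\delta(\rho_k/2)$, its $k$-th summand is at most
\[
2^{-iD(\eta b_1-1+1/p)}E_*^{1/p}
+C\delta_*\,2^{(i\wedge i_1)D(1-1/p)-iDb_1}\big(1+\min\{i^2,(i-i_1)^2\}\big)^{\gamma_1}.
\]
Sum the last term over $i\ge0$. If $b_1>1-1/p$, the sum is at most $C\delta_*$. If $b_1<1-1/p$, the terms decay geometrically away from $i_1$, and the sum is at most $C\delta_*t^{b_1-1+1/p}=Ct^{1/p}\delta(R(N))/t$. The other series over $i\ge0$ converge by \eqref{mueta}. For $i<0$, each bound is at most $C2^{C|i|}$ times its value at $i=0$. Coarse levels have $i>-m_0$ and all levels have $i>-m$. Therefore
\[
\R(\{j+1,\dots,k_*\})\le Cq,\qquad \R(\{1,\dots,j\})^2\le CL^{C}q^2\le Cq .
\]

\textbf{Step 3} (The exponential term). Since $n/w_0=2^{mD}>2^{-D}L$,
\[
\frac{Nt^2}{\V+w_0t}\ge2^{-D-1}\min\Big\{\frac{Nt^2}\V,\ Nt,\ C_3\log\frac1q\Big\}.
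\]
Choose $C_3\geq2^{D+1}/c$, with $c$ from Theorem \ref{T1}. The exponential term there is then at most $C\exp(-c'Nt^2/(\V+t))+Cq$. \hfill$\square$

\bigskip\noindent\textbf{Proof of Theorem \ref{T3}.} As before, assume $A=\Lambda=1$.

\textbf{Step 1} (The field). Let $m$ and $w\le N$ be positive integers with $m$ dividing $w$. Let $0<h\le1$ satisfy $n<wh\le3n$, and let $0<\varepsilon\le1/2$. Form $\lfloor N/w\rfloor$ blocks of $w$ consecutive locations, and cut each block into cells of $m$ consecutive locations. Set $Z_s=\epsilon_s=0$ at the remaining locations.

Give the blocks independent signals $\xi_B\in\{-1,0,1\}$ with $\PP(\xi_B=1)=\PP(\xi_B=-1)=\varepsilon/2$, and put $Z_s=h\xi_B$ for $s\in B$. Given the signals, the cells are independent, and the inputs in a cell of $B$ are uniform among the vectors in $(\mathbb{Z}/3\mathbb{Z})^m$ with sum $\xi_B$. This is the standard additive secret-sharing scheme. The inputs of a whole cell determine $\xi_B$. Those of a proper subset of a cell are independent and uniform, and independent of the signals and of the other cells.

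\textbf{Step 2} (The constraints). A cell has diameter at most $L_0R(m)$. Hence the NED error vanishes for $r\ge L_0R(m)$, and it never exceeds $2h\varepsilon^{1/p}$. Assumption \ref{A2}(ii) therefore holds if
\begin{equation}\label{lbN}
m=1\qquad\text{or}\qquad 2h\varepsilon^{1/p}\le\delta(L_0R(m)).
\end{equation}

Assumption \ref{A2}(iii) is automatic when $\mathrm{dist}(U,W)\le\bar d$, since $\alpha\le1/4$. Otherwise, two consecutive locations cannot lie one in $U$ and one in $W$. A cell covered by $U\cup W$ then lies entirely in $U$ or entirely in $W$. Let $J$ be the number of blocks with a cell of each kind. Resampling the signals of these blocks on the side of $W$ makes the two sides independent, and changes nothing with probability at least $1-2J\varepsilon$. Thus $\alpha(U,W)\le2J\varepsilon$. If $J\ge1$, then $|U|+|W|\ge Jm$ and $\mathrm{dist}(U,W)\le L_0R(w)$. Since $J\le N/w$, condition (iii) holds if
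\begin{equation}\label{lbM}
m=w\qquad\text{or}\qquad 2\varepsilon\le(w/N)^{(1-\tau)_+}m^\tau\psi(L_0R(w)).
\end{equation}
For a past and a future of a time series we have $J\le1$, and the factor $(w/N)^{(1-\tau)_+}$ can be dropped.

Let $P_0=N\varepsilon/w$ and suppose that $P_0\le\min\{1/2,\V/(9Nt^2)\}$. Then $\sum_{s'}|\mathrm{Cov}(Z_s,Z_{s'})|\le wh^2\varepsilon\le9Nt^2P_0\le\V$, so (i) holds. Exactly one signal is nonzero with probability at least $P_0/4$, and in that case $|S_N|=wh>Nt$.

\textbf{Step 3} (Choice of parameters). In each of the following four cases, \eqref{lbN} and \eqref{lbM} hold for all $P_0$ up to a constant multiple of the stated quantity. Here $\sigma$ and $E_*$ are as in \eqref{E}.
\begin{enumerate}
\item $h=1$ and $m=w=\lfloor n\rfloor+1$: the quantity is $\delta_*^p/t$.
\item $h=2t$ and $m=w=N$: the quantity is $(\delta(R(N))/t)^p$.
\item $h=1$, $m=1$ and $w=\lfloor n\rfloor+1$: the quantity is $t^{(1-\tau)_+}\psi_*/t$.
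\item If $1\le\sigma^D\le n$, take $h=1$ and $m=\lceil\sigma^D\rceil$, and let $w\le3n$ be the least multiple of $m$ exceeding $n$: the quantity is $t^{(1-\tau)_+}E_*/t$.
\end{enumerate}
If $\sigma^D<1$ then $E_*\le\psi_*$, and if $\sigma^D>n$ then $E_*\le\delta_*^p$, so the fourth case is not needed. Choosing the best case and the largest admissible $P_0$ proves the theorem. \hfill$\square$

\section{Proof for Section 4}
\textbf{Proof of Theorem \ref{T4}.}

\textbf{Step 1} (A fixed point). Let $Z_s$ be the centered version of $K((X_s-u)/h)Y_s$. It is bounded by a constant $A$ and is a $C/h$-Lipschitz function of $(X_s,Y_s)$. A conditional expectation is within a factor $2$ of the best $L^p$ approximation, so $Z$ is NED with $\delta(r)=Ch^{-1}r^{-\gamma_1}$.

The density bounds give $\mathrm{Var}(Z_s)\le Ch^m$ and $|\mathrm{Cov}(Z_s,Z_{s'})|\le Ch^{2m}$ for $s\ne s'$. If $r=\|s-s'\|\ge1$, approximation at radius $r/3$ and the covariance inequality also give $|\mathrm{Cov}(Z_s,Z_{s'})|\le C(h^{-1}r^{-\gamma_1}+r^{D\tau-\gamma_2})$. Use the first covariance bound for $r^D\le h^{-m}$ and sum the second over dyadic shells beyond. This yields
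\[
\sum_{s'}|\mathrm{Cov}(Z_s,Z_{s'})|\le C\big(h^m+h^{m(b_1-1)-1}+h^{m(b_2-\tau-1)}\big)\le Ch^m .
\]
Apply Theorem \ref{T2} with $\V=Ch^m$ and $t=Lh^{m+\beta}$, for a constant $L\ge1$. For large $N$ we have $h^{-\beta}\le n\le N$. Hence, uniformly in $u$,
\[
\PP(|\hat\Psi(u)-E\hat\Psi(u)|>Lh^\beta)\le CN^{-cL^2}+Ch^{-m-\beta}\big(h^{p(\beta b_1-1)}+h^{\beta(1-\vartheta)b_2-p\vartheta}\big).
\]

\textbf{Step 2} (Union bound). The ball $\|u\|\le N^\theta$ has an $h^{1+\beta}$-net with at most $Ch^{m+\beta-\Xi}(\log N)^{\theta m}$ points. For large $L$, the probabilities above sum to $o(1)$ over this net.

Choose a Lipschitz $K^*\ge0$ with compact support such that $|K(z)-K(z')|\le\|z-z'\|K^*(z')$ whenever $\|z-z'\|\le1$. Let $\hat\Psi^*$ be the average formed with $K^*$ and $Y_s=1$. If $u'$ is the net point closest to $u$, then $|\hat\Psi(u)-\hat\Psi(u')|\le h^\beta\hat\Psi^*(u')$. We have $E\hat\Psi^*\le C$, and the same union bound shows that $\hat\Psi^*=O_{\PP}(1)$ uniformly on the net. The claim follows. \hfill$\square$

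\end{document}
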